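# Permanents of Complex-Valued Random Matrices: Exact Growth Rate via the Double-Edge Bethe Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\boldsymbol\theta$ be an $n\times n$ matrix with i.i.d. complex Gaussian entries of variance one and mean $\lambda/\sqrt n$. We prove that $|\operatorname{perm}(\boldsymbol\theta)|^2=n!\,e^{nf(\lambda)+o(n)}$ with probability tending to one, where $f$ is an explicit Bethe formula for a double-edge normal factor graph. The function $f$ vanishes for $\lambda\le1$ and has a third-order transition at $\lambda=1$. The formula extends to entries with bounded density, bounded third moment and vanishing pseudo-variance. For Gaussian entries, it also gives the limiting distribution of the zeros of the permanent as a polynomial in the mean.

For Gaussian matrices and for the sector ensemble of Zhou and Vontobel, we also analyze the sum-product algorithm, letting $n$ tend to infinity before the number of iterations. From the initializations considered, its messages become diagonal exactly when $\lambda\le1$. Its Bethe value has the correct exponential rate for every $\lambda$, provided that it is suitably initialized when $\lambda>1$.

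## I. Introduction

### A. Permanents with small mean

Let $\mathbf G$ be an $n\times n$ matrix of independent standard complex Gaussians. The hardness argument for Boson sampling assumes that $\operatorname{perm}(\mathbf G)$ is difficult to approximate [2]. Adding a mean to the entries weakens the cancellation among the $n!$ terms. This led to the study of
$$P_n(z)\triangleq\operatorname{perm}\bigl(\mathbf G+z\mathbf 1_n/\sqrt n\bigr),$$
where $\mathbf 1_n$ is the all-one matrix [3]–[5].

Koehler and Leung [5] showed that, with high probability, all zeros of $P_n$ have modulus $\tilde O(n^{1/6})$. They also showed that all but a small fraction have modulus $\Theta(1)$. In [6] they determined $\ln|P_n(0)|$ up to $O(\ln n)$ in probability. To our knowledge, the growth rate of $P_n(z)$ for general fixed $z$ and the limiting distribution of its zeros have remained open. Interpolation through a zero-free region does not reach this regime. The second moment, as we shall see, can give the wrong rate.

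### B. Double-edge normal factor graphs and the sum-product algorithm

For non-negative matrices, the sum-product algorithm (SPA) yields the well-studied Bethe permanent [7]. Double-edge normal factor graphs (DE-NFGs) [8] allow the SPA to be run for $|\operatorname{perm}(\boldsymbol\theta)|^2$, with $2\times2$ positive semi-definite matrices as messages.

Zhou and Vontobel [1] did so for random matrices whose phases are uniform on $[-\alpha,\alpha]$. Numerically, they found rank-one messages for small $\alpha$ and diagonal messages above a threshold that depends on $n$. They left open the typical behavior of the ratio between $|\operatorname{perm}(\boldsymbol\theta)|^2$ and its SPA-based approximation.

### C. Contributions and related techniques

Our main result, Theorem 7, determines the typical exponential rate of the permanent for i.i.d. entries satisfying Assumption 1. For $\lambda>1$, the rate is the Bethe value of messages that are neither diagonal nor of rank one. Corollary 9 gives the limiting zero distribution of $P_n$. Theorem 6 locates the diagonal threshold, for the SPA schedule specified below, at $\pi-\alpha\sim2\sqrt{\pi/n}$.

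Interference phases of complex partition sums have been analyzed rigorously for trees and random energy models [9], [10], and recently for the spherical Sherrington–Kirkpatrick model [11]. Those analyses rest on independence or on a spectral representation.

We instead turn a regularized double-edge partition sum into a probability measure. The regularization plays the role that Girko's Hermitization plays for determinants. We then use Panchenko's ultrametricity and synchronization methods [12]–[14] to obtain self-consistency relations, in the spirit of Chen and Mourrat [15]. The main new ingredient is a Hessian inequality for the double-edge check node, which excludes replica symmetry breaking at all parameter values.

### D. Notation and supplementary materials

The imaginary unit is $\iota$. The letter $g$ denotes a standard complex Gaussian, so $\mathbb E|g|^2=1$. The Wirtinger derivatives are $\partial$ and $\bar\partial$. Constants $C$ may change from line to line and do not depend on $n$. The proofs are in the appendices.

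## II. DE-NFG Representation

We use the DE-NFG of [1], [8]. It has one check node for each row and each column. The double edge $(i,j)$ has weight
$$\begin{bmatrix}1&\overline{\theta_{ij}}\\ \theta_{ij}&|\theta_{ij}|^2+\tau\end{bmatrix},\qquad\tau\ge0 .$$
Its partition sum is
$$Z(\boldsymbol\theta,\tau)=\mathbb E_{\mathbf G}\bigl|\operatorname{perm}(\boldsymbol\theta+\sqrt\tau\,\mathbf G)\bigr|^2=\sum_{j=0}^n j!\,\tau^j\,b_j(\boldsymbol\theta).\tag{1}$$
Here $b_j(\boldsymbol\theta)$ is the sum of $|\operatorname{perm}|^2$ over all $(n-j)\times(n-j)$ submatrices. In particular, $Z(\boldsymbol\theta,0)=|\operatorname{perm}(\boldsymbol\theta)|^2$.

**Assumption 1.** The entries are $\theta_{ij}=\mu+\sigma\omega_{ij}$, where $\sigma>0$ and the $\omega_{ij}$ are i.i.d. with $\mathbb E\omega=0$ and $\mathbb E|\omega|^2=1$. The distribution may depend on $n$. The density of $\omega$ on $\mathbb C$ and the moment $\mathbb E|\omega|^3$ are bounded uniformly in $n$. With $\lambda_n\triangleq\sqrt n\,|\mu|/\sigma$, we have $\mathbb E[\omega^2]/(1+\lambda_n)\to0$.

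**Example 2.** The following ensembles satisfy Assumption 1.

- The *Gaussian ensemble* is $\boldsymbol\theta=\mathbf G+\lambda\mathbf 1_n/\sqrt n$ with $\lambda\geq0$.
- The *sector ensemble* of [1] is $\theta_{ij}=|G_{ij}|e^{\iota(\alpha/\pi)\arg G_{ij}}$, where $\arg\in(-\pi,\pi]$ and $\alpha=\alpha_n\le\pi$ is bounded away from zero. Here $\mu=\sqrt\pi\sin\alpha/(2\alpha)$ and $|\mathbb E\omega^2|\le C\mu$. For finite $\lambda$, we have $\lambda_n\to\lambda$ exactly when $\sqrt n(\pi-\alpha)\to2\sqrt\pi\,\lambda$.

## III. Sum-Product Algorithm on the DE-NFG

We run the SPA with $\tau=0$ on $\boldsymbol\Theta\triangleq\boldsymbol\theta/\sqrt n$. Columns send messages at even times and rows at odd times, without damping. A message leaving a check node is normalized as
$$\begin{bmatrix}w&A\\ \bar A&1\end{bmatrix},\qquad w=\Delta+|A|^2 .$$
It is diagonal if $A=0$ and has rank one if $\Delta=0$.

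Put $u=\bar A/w$ and $d=\Delta/w^2$. The update rules of [1] become
$$A_v^{t+1}=\sum_{v'}\Theta_{vv'}u^t_{v'\to v},\qquad \Delta_v^{t+1}=\sum_{v'}|\Theta_{vv'}|^2d^t_{v'\to v},\tag{2}$$
where $\Theta_{vv'}$ is the entry joining $v$ and $v'$. The message $v\to v'$ is obtained by omitting the term $v'$ from both sums.

The Bethe partition sum is the product of the node sums divided by the product of the edge sums. For the messages of times $t$ and $t+1$, it equals
$$Z_{\mathrm B}^{(t)}=\frac{\prod_v w_v^{t+1}\prod_{v'}w_{v'}^{t+2}}{\prod_{v,v'}\Bigl(1+2\operatorname{Re}\bigl(\Theta_{vv'}u^{t+1}_{v\to v'}u^t_{v'\to v}\bigr)+\frac{|\Theta_{vv'}|^2}{w^{t+1}_{v\to v'}w^t_{v'\to v}}\Bigr)} .\tag{3}$$
Here $v'$ ranges over the nodes that send at time $t$, and $v$ over the other nodes.

**Definition 3.** For $a,r\ge0$, let $A=\sqrt a+\sqrt r\,g$, $s=|A|^2$ and $X=1/(1+s)$. Define the following functions of $(a,r)$:
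$$k\triangleq\mathbb E X^2,\qquad\rho\triangleq\frac{\mathbb E[sX^2]}{k},\qquad m\triangleq\sqrt a\,\mathbb E[\bar AX],\qquad L\triangleq\mathbb E\ln(1+s).$$

**Proposition 4.** For each $r>0$, exactly one $a>0$ satisfies $\rho(a,r)=r$. Along this curve, $0<m<1$. As $r$ runs from $0$ to $\infty$, the quantity $h\triangleq(a^2k)^{1/4}$ increases strictly from $0$ to $\infty$, and $h^2/m$ increases strictly from $1$ to $\infty$.

*Proof.* See Appendix A. ∎

**Definition 5.** For $0\le\lambda\le1$, let $(a_\lambda,r_\lambda)=(0,0)$. For $\lambda>1$, let $(a_\lambda,r_\lambda)$ be the unique positive solution of
$$\rho=r,\qquad a\sqrt k=\lambda m .$$
Let $m_\lambda\triangleq m(a_\lambda,r_\lambda)$ and
$$f(\lambda)\triangleq\bigl(2L+\ln k-m\bigr)(a_\lambda,r_\lambda).$$

Fix $a_0>0$ and $r_0\ge0$. We initialize all messages from column $j$ with $\Delta=1$ and $A=\sqrt{a_0}+\sqrt{r_0}\,g_j$, where the $g_j$ are i.i.d. and independent of $\boldsymbol\theta$. Define
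$$a_{t+1}=\frac{\lambda^2(\mathbb E[\bar AX])^2}{k}\Big|_{(a_t,r_t)},\qquad r_{t+1}=\rho(a_t,r_t).\tag{4}$$
A subscript $t$ on $k$, $m$ or $L$ means evaluation at $(a_t,r_t)$.

**Theorem 6.** Consider either ensemble of Example 2, with $\lambda_n\to\lambda<\infty$. Limits in $n$ are in probability, with $t$ fixed.

1. The empirical distribution of $A/\sqrt\Delta$ over the messages of time $t$ converges to the law of $\sqrt{a_t}+\sqrt{r_t}\,g$. Moreover,
$$\tfrac1n\ln Z^{(t)}_{\mathrm B}\to L_{t+1}+L_{t+2}+\ln k_{t+1}-m_{t+1}-1 .$$
2. If $\lambda\le1$, then $(a_t,r_t)\to(0,0)$, so the messages become diagonal. If $\lambda>1$, the only possible limit of (4) is its fixed point $(a_\lambda,r_\lambda)\neq(0,0)$.
3. If $\lambda>1$ and $(a_0,r_0)=(a_\lambda,r_\lambda)$, then the limiting mean squared difference between the message parameters $(A,\Delta)$ at times $t$ and $t+2$ decays geometrically in $t$.

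*Proof.* See Appendix F. ∎

## IV. Growth Rate and Zeros of the Permanent

**Theorem 7.** Given Assumption 1, it holds that
$$\mathbb E\left|\frac1n\ln\frac{|\operatorname{perm}(\boldsymbol\theta)|^2}{n!\,\sigma^{2n}}-f(\lambda_n)\right|\longrightarrow0 .$$
The function $f$ vanishes on $[0,1]$ and satisfies $f'(\lambda)=2m_\lambda/\lambda$ for $\lambda>0$. As $\lambda\downarrow1$, we have $m_\lambda\sim2(\lambda-1)^2$ and $f(\lambda)\sim\frac43(\lambda-1)^3$.

*Proof.* See Appendix E. ∎

For comparison, when $\lambda>1$ the second moment has rate $\ln\lambda^2-1+\lambda^{-2}$; see (20). Near $\lambda=1$ this is asymptotic to $2(\lambda-1)^2$. There the second moment exceeds the typical value by an exponential factor.

**Corollary 8** (of Theorems 6 and 7). In the setting of Theorem 6, suppose that (4) converges. This holds for every $(a_0,r_0)$ if $\lambda\le1$, and for $(a_0,r_0)=(a_\lambda,r_\lambda)$ if $\lambda>1$. Then, with the inner limit in probability,
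$$\lim_{t\to\infty}\lim_{n\to\infty}\frac1n\ln\frac{|\operatorname{perm}(\boldsymbol\Theta)|^2}{Z_{\mathrm B}^{(t)}}=0 .$$

*Proof.* The numerator and the denominator both have rate $f(\lambda)-1$. ∎

**Corollary 9** (of Theorem 7). The empirical distribution of the zeros of $P_n$ converges weakly, in probability, to the rotation-invariant probability measure that gives mass $m_\lambda$ to the disk $\{|z|\le\lambda\}$. This measure has no mass in the closed unit disk and has unbounded support.

*Proof.* See Appendix E. ∎

## V. Analysis of the Partition Sum: Regularization and Asymptotics

The first step is to replace the mean by vertex weights. For a matrix $\mathbf W$, consider the matching polynomial [21]
$$H(\mathbf z)\triangleq\sum_{\mathcal M}\ \prod_{(i,j)\in\mathcal M}W_{ij}\prod_{v\text{ not covered by }\mathcal M}z_v .$$
The sum is over all partial matchings between rows and columns. The polynomial is affine in each of its $2n$ variables. We write $\partial_v$ for $\partial/\partial z_v$, and $H(h)$ for the value when every variable equals $h$.

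The second step is to add noise to the vertex weights. For independent centered $\xi_v$ with $\mathbb E|\xi_v|^2=1$, define
$$\mathcal Z(h,\eta)\triangleq\mathbb E_{\boldsymbol\xi}|H(h+\sqrt\eta\,\boldsymbol\xi)|^2=\sum_{U}\eta^{|U|}\,|\partial_UH(h)|^2,\tag{5}$$
where $U$ ranges over vertex sets. For $\mathbf W=\mathbf G/\sqrt n$, let $F_n(h,\eta)\triangleq\frac1n\mathbb E\ln\mathcal Z(h,\eta)$.

The corresponding fixed-point equations have unknowns $q,d,q',d'\ge0$. With $B=h+\sqrt{q'}\,g$ and $\Delta=\eta+d'>0$, they are
$$q=\mathbb E\frac{|B|^2}{(\Delta+|B|^2)^2},\qquad d=\mathbb E\frac{\Delta}{(\Delta+|B|^2)^2},\tag{6}$$
together with the same conditions with primed and unprimed letters exchanged. For a solution, put $x=\mathbb E[\bar B/(\Delta+|B|^2)]$, and define $x'$ in the same way.

**Proposition 10.** Fix $\eta>0$, and suppose that $F_n(\cdot,\eta)\to F_\eta$ on $(0,\infty)$ along a subsequence. At every $h>0$ where $F_\eta$ is differentiable, $F_\eta'(h)=2(x+x')$ for some solution of (6).

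*Proof.* See Appendix C. ∎

The third step is to let $\eta\to0$. This uses a small-ball estimate and the uniqueness of the solution of (6) at $\eta=0$.

**Theorem 11.** For every $h>0$,
$$F_n(h,0)\to F(h)\triangleq2L+\ln k+m-1,$$
where the right-hand side is evaluated at the point with parameter $h$ on the curve of Proposition 4.

*Proof.* See Appendix D. ∎

The last step recovers the permanent through $f(\lambda)=1+\sup_{h>0}\bigl(F(h)-2h^2/\lambda\bigr)$.

## VI. Conclusion

For the ensembles considered, the double-edge Bethe formula gives the exact exponential rate of the permanent, including in the region where its zeros accumulate. The results have accuracy $e^{o(n)}$, so they do not give a relative-error algorithm. For $\lambda>1$, we have not proved that (4) converges from every starting point, or that the SPA reaches an exact fixed point at finite $n$.

## References

[1] J. Zhou and P. O. Vontobel, "Complex-valued-matrix permanents: SPA-based approximations and double-cover analysis," arXiv:2601.18232, 2026.

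[2] S. Aaronson and A. Arkhipov, "The computational complexity of linear optics," *Theory Comput.*, vol. 9, 2013.

[3] L. Eldar and S. Mehraban, "Approximating the permanent of a random matrix with vanishing mean," in *Proc. FOCS*, 2018.

[4] Z. Ji, Z. Jin, and P. Lu, "Approximating permanent of random matrices with vanishing mean: Made better and simpler," in *Proc. SODA*, 2021.

[5] F. Koehler and P. K. Leung, "Approximating the permanent of a random matrix with polynomially small mean: Zeros and universality," arXiv:2604.01367, 2026.

[6] F. Koehler and P. K. Leung, "Anticoncentration of the permanent in Ginibre ensembles," arXiv:2607.20329, 2026.

[7] P. O. Vontobel, "The Bethe permanent of a nonnegative matrix," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[8] M. X. Cao and P. O. Vontobel, "Double-edge factor graphs: Definition, properties, and examples," in *Proc. IEEE Inf. Theory Workshop*, 2017.

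[9] B. Derrida, M. R. Evans, and E. R. Speer, "Mean field theory of directed polymers with random complex weights," *Commun. Math. Phys.*, vol. 156, 1993.

[10] Z. Kabluchko and A. Klimovsky, "Complex random energy model: Zeros and fluctuations," *Probab. Theory Relat. Fields*, vol. 158, 2014.

[11] "The spherical Sherrington–Kirkpatrick model at complex temperatures: Phase diagram and zero density," arXiv:2612.22599, 2026.

[12] D. Panchenko, *The Sherrington–Kirkpatrick Model*. Springer, 2013.

[13] D. Panchenko, "The free energy in a multi-species Sherrington–Kirkpatrick model," *Ann. Probab.*, vol. 43, 2015.

[14] D. Panchenko, "Free energy in the Potts spin glass," *Ann. Probab.*, vol. 46, 2018.

[15] H.-B. Chen and J.-C. Mourrat, "On the free energy of vector spin glasses with non-convex interactions," arXiv:2311.08980, 2023.

[16] M. Talagrand, *Mean Field Models for Spin Glasses*, vol. II. Springer, 2011.

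[17] S. G. Bobkov and G. P. Chistyakov, "Entropy power inequality for the Rényi entropy," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[18] E. Bolthausen, "An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model," *Commun. Math. Phys.*, vol. 325, 2014.

[19] M. Bayati and A. Montanari, "The dynamics of message passing on dense graphs, with applications to compressed sensing," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[20] C. Gerbelot and R. Berthier, "Graph-based approximate message passing iterations," arXiv:2109.11905, 2021.

[21] O. J. Heilmann and E. H. Lieb, "Theory of monomer-dimer systems," *Commun. Math. Phys.*, vol. 25, 1972.

[22] R. Latała, "Some estimates of norms of random matrices," *Proc. Amer. Math. Soc.*, vol. 133, 2005.

## Appendix A. The Scalar Equations and Proof of Proposition 4

### A. Basic identities

Let $a,r>0$, $c=a/r^2$ and $I(y)=\sum_{j\ge0}y^j/(j!)^2$. The density of $s$ is $p(s)=r^{-1}e^{-(s+a)/r}I(cs)$, and
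$$\mathbb E[\sqrt a\,A\mid s]=rc\,s\,b(s),\qquad b(s)\triangleq I'(cs)/I(cs).\tag{7}$$
By Vandermonde's identity, the coefficients of $y^j$ in $II''$ and in $(I')^2$ have ratio $(j+1)/(j+2)$. Hence
$$\tfrac12(I')^2<II''<(I')^2\qquad(y>0).\tag{8}$$
In particular, $p$ is log-concave.

The function $yI'(y)/I(y)$ is strictly increasing, because $I$ has positive coefficients. So $\partial_a\ln p$ increases in $s$. Writing derivatives in $a$ as covariances with this function gives
$$\partial_a\mathbb EX<0,\qquad\partial_ak<0,\qquad\partial_a\rho>0 .\tag{9}$$

Since $sX=1-X$, we have $\mathbb EX=k(1+\rho)$. Gaussian integration by parts gives $\mathbb E[sX]=m+rk$. Therefore
$$m=1-k(1+r+\rho).\tag{10}$$

Let $D=a\partial_a+r\partial_r$. For a function $\varphi(s)$, we have $\partial_r\mathbb E\varphi=\mathbb E[\varphi'+s\varphi'']$ and $D\,\mathbb E\varphi=\mathbb E[s\varphi']$. Put $\nu=\mathbb EX^3/k\in(0,1)$ and $\beta=(2\mathbb EX^3-3\mathbb EX^4)/k$. Then
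$$\partial_r\ln k=2\beta,\quad D\ln k=-2(1-\nu),\quad\partial_r\mathbb EX=(1-2\nu)k,\quad D\,\mathbb EX=-\rho k .\tag{11}$$

### B. Compactness and symmetry

**Lemma 12.** If $\eta\in[0,1]$ and $h$ lies in a compact subset of $(0,\infty)$, then all solutions of (6) lie in one compact subset of $(0,\infty)^4$.

*Proof.* Uniformly in $q'$, we have $\Pr(|B|^2\le t)\le Ct/h^2$. Indeed, on the disk of radius $h/2$ the density of $B$ is at most $(\pi q')^{-1}e^{-h^2/(4q')}\le C/h^2$. Integration gives
$$d\le C/h^2\tag{12}$$
with an absolute constant. It also gives $q\le C\ln(2+1/\Delta)$. The same bounds hold for the primed variables.

If $q'$ is bounded below, then $d\ge\Pr(|B|^2\le\Delta)/(4\Delta)\ge1/(Cq')$. Thus $q'\ge1$ implies $q'\le C\ln(2+Cq')$. So $q'$, and likewise $q$, is bounded above.

It follows that $h\le|B|\le C$ with probability bounded below. Hence $q$, and likewise $q'$, is bounded below. The bound $d\ge1/(Cq')$ now applies, and similarly for $d'$. ∎

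**Lemma 13.** For $\eta=0$ and $h>0$, the solutions of (6) are exactly
$$d=d'=\sqrt k,\qquad q=q'=r\sqrt k,$$
where $\rho(a,r)=r$ and $a\sqrt k=h^2$. For these solutions, $x=x'=m/h$.

*Proof.* Put $(a,r)=(h^2,q')/d'$ and $(a',r')=(h^2,q)/d$. Then (6) reads
$$k(a,r)=dd'=k(a',r'),\qquad\rho(a,r)=r',\qquad\rho(a',r')=r .$$
So the two points have the same value of $k$ and the same value of $r\rho$.

The function $k$ decreases to $0$ in $a$, and $k(0,r)$ decreases in $r$. Each level set of $k$ is therefore a graph over an interval of values of $r$. Let $D_1=(1-\nu)\partial_r+\beta D$. By (11) and (9), we have $D_1k=0$ and
$$D_1r=-\tfrac a2\,\partial_a\ln k>0,$$
$$D_1(r\rho)=(1-\nu)\bigl(\rho+r(1-2\nu)\bigr)=-(1-\nu)\,\tfrac ak\,\partial_a\mathbb EX>0 .$$
Thus $r\rho$ is strictly increasing along each level set, and $(a,r)=(a',r')$. The remaining claims follow by substitution. ∎

### C. Proof of Proposition 4

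We have $\rho(0,r)<r$, because $s$ and $X^2$ are negatively correlated. Also, $\rho\to\infty$ as $a\to\infty$. By (9), the equation $\rho=r$ defines a smooth curve $a(r)$. Equations (7) and (10) give $0<m<1$.

Put $N=1+r$ and $D_2=(1-\nu N)\partial_r+(\nu+\beta N)D$. On the curve, (11) gives $D_2(\rho-r)=0$ and $D_2r=\frac a2\partial_a\rho>0$. Together with (10), it also gives
$$D_2\ln h^2=\beta+\nu^2,\qquad D_2m=2k\bigl[(\beta+\nu^2)r^2-(\nu N-1)^2\bigr].\tag{13}$$

*Claim 1: $\beta+\nu^2>0$.* Under the probability measure $X^2p(s)\,ds/k$, the variable $X$ has density proportional to $p(1/X-1)$ on $(0,1)$. This density is unimodal. Let $M$ be its mode.

By Khinchine's representation of unimodal laws, $X$ is distributed as $M+U(Y-M)$, with $U$ uniform on $[0,1]$ and $Y\in[0,1]$ independent of $U$. Computing two moments gives
$$\beta+\nu^2=M(1-M)+\mathbb E[Y(1-Y)]+\tfrac14(M-\mathbb EY)^2 .$$
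The middle term is positive, since the density is not piecewise constant.

*Claim 2: $c<2$ and $m>2kr^2$.* Integration by parts and (7) give
$$\mathbb E[sX^2]=rc\,\mathbb E[sbX^2]+rk-2r\,\mathbb E[sX^3].$$
On the curve, the left-hand side is $rk$. Hence
$$\mathbb E\bigl[sX^2(cb-2X)\bigr]=0 .\tag{14}$$
The sign of $cb-2X$ is that of $c(1+s)-2/b(s)$, which is strictly increasing by (8). So the sign changes exactly once, from negative to positive. At $s=0$ this gives $c<2$.

Multiplying the integrand of (14) by the increasing function $1+s$ makes the expectation positive. Thus
$$m=rc\,\mathbb E[sbX]>2r\,\mathbb E[sX^2]=2kr^2 .$$

By (13) and the two claims, $D_2\ln h^2>0$ and $D_2\ln m<D_2\ln h^2$. This proves both monotonicity statements.

*Endpoints.* As $r\to0$, we use $b(s)=1-cs/2+O(s^2)$. Equation (14) gives $c=2+O(r)$, and then
$$k=1-2r+O(r^2),\qquad m=a\bigl(1-2r+O(r^2)\bigr),\qquad h^2/m=1+r+O(r^2).\tag{15}$$
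In particular, $h\to0$. As $r=q/d\to\infty$, Lemmas 12 and 13 force $h\to\infty$. Then $h^2/m\to\infty$ as well. ∎

## Appendix B. Small-Ball Estimates

**Lemma 14.** Let $\omega_j$ be independent centered complex variables with unit variance and densities bounded by $K$. Let $Y=\|v_0+\sum_j\omega_jv_j\|^2$, where the $v_j$ lie in a Hilbert space and are not all zero. Then $\mathbb E(\mathbb EY/Y)^{1/4}\le C_K$. Consequently, for $t\geq0$,
$$\mathbb E\ln(1+t\,\mathbb EY/Y)\le C_Kt^{1/4},\qquad\mathbb E|\ln Y-\ln\mathbb EY|^4\le C_K .$$

*Proof.* We first treat scalar $v_j$. Apart from the constant case, we may assume $Y=|z+\ell|^2$, where $\ell$ is a linear form of unit variance.

For independent random vectors in $\mathbb R^2$, the maximal density $M(\cdot)$ satisfies $M(\sum X_j)^{-1}\ge e^{-1}\sum M(X_j)^{-1}$ [17]. So $\ell$ has density at most $eK$, and
$$\Pr(Y\le t\,\mathbb EY)\le C_Kt(1+|z|^2).$$
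For $|z|\ge1$ and $t\le1/8$, Chebyshev's inequality also bounds this probability by $4/|z|^2$. Together these give the bound $C_K\sqrt t$, which proves the scalar case.

In general, $Y/\mathbb EY$ is a convex combination of such scalar ratios, and $y\mapsto y^{-1/4}$ is convex. The two consequences follow from $\ln(1+y)\le4y^{1/4}$ and $|\ln y|^4\le C(y+y^{-1/4})$. ∎

We use the lemma in two ways.

*Concentration.* Let $Y\not\equiv0$ be the squared norm of a vector that is affine in each row of the random matrix. By Lemma 14, the row-exposure martingale of $\ln Y$ has increments bounded in $L^4$. Burkholder's inequality gives
$$\mathbb E|\ln Y-\mathbb E\ln Y|^4\le Cn^2 .\tag{16}$$

*Removing the noise.* Take $\sigma=1$, and introduce the noise in (1) one row at a time. Each step replaces a quantity $Y=\|\sum_j\theta_{ij}v_j\|^2$ by
$$Y+\tau\sum_j\|v_j\|^2\le Y+\tau\,\mathbb E_iY,$$
where $\mathbb E_i$ averages over row $i$.

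Similarly, introduce the noise in (5) one vertex at a time. Each step adds at most $\eta/h^2$ times the average of the current quantity over the entries incident to that vertex. Lemma 14 therefore gives
$$\begin{aligned}0&\le\mathbb E\ln Z(\boldsymbol\theta,\tau)-\mathbb E\ln Z(\boldsymbol\theta,0)\le Cn\tau^{1/4},\\0&\le F_n(h,\eta)-F_n(h,0)\le C(\eta/h^2)^{1/4}.\end{aligned}\tag{17}$$

## Appendix C. Proof of Proposition 10

Fix $h,\eta>0$. Constants may depend on both. We pass to further subsequences as needed.

### A. A probability measure

Let $\xi_v$ equal $0$ with probability $1/2$, and each of $\pm\sqrt2,\pm\iota\sqrt2$ with probability $1/8$. We call the $\xi_v$ spins and put $y_v=\bar\xi_v/\sqrt\eta$. For polynomials $P,\tilde P$ that are affine in $z_v=h+\sqrt\eta\,\xi_v$, direct expansion gives
$$\begin{aligned}\mathbb E_{\xi_v}\bigl[\partial_vP\,\overline{\tilde P}\bigr]&=\mathbb E_{\xi_v}\bigl[y_vP\overline{\tilde P}\bigr],\\ \mathbb E_{\xi_v}\bigl[\partial_vP\,\overline{\partial_v\tilde P}\bigr]&=\mathbb E_{\xi_v}\bigl[(|y_v|^2-\eta^{-1})P\overline{\tilde P}\bigr].\end{aligned}\tag{18}$$

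Reweighting the law of $\boldsymbol\xi$ by $|H(h+\sqrt\eta\boldsymbol\xi)|^2$ defines a random probability measure. Independent samples $\boldsymbol\xi^1,\boldsymbol\xi^2,\dots$ from it are called replicas. Define
$$R_{\ell\ell'}=\frac1n\sum_{\text{rows }v}y_v^\ell\,\overline{y_v^{\ell'}},\qquad V=\frac1n\sum_{\text{rows }v}\operatorname{Re}y^1_v .$$
Define $R'$ and $V'$ in the same way for the columns. Let
$$\mathbf U_{\ell\ell'}=(\operatorname{Re}R_{\ell\ell'},\ \operatorname{Re}R'_{\ell\ell'},\ |R_{\ell\ell'}|^2,\ |R'_{\ell\ell'}|^2).$$

### B. A sparse perturbation

We adapt the perturbation argument of [12, Ch. 3] so that (18) remains available at almost all vertices.

**Lemma 15.** There is a random function $J(\boldsymbol\xi)$, independent of $\mathbf W$, with the following properties. Here $\langle\cdot\rangle$ denotes the average after a further reweighting by $e^J$.

1. $J$ depends on a deterministic set of $o(n)$ spins, and $\mathbb E\max|J|=o(n)$. With probability tending to one, changing any one spin changes $J$ by at most $1$.
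2. Under $\mathbb E\langle\cdot\rangle$, each of $R_{11},R'_{11},V,V'$ concentrates around its mean.
3. Every limit law of the overlap arrays satisfies the Ghirlanda–Guerra (GG) identities. That is, given the overlaps of the first $N$ replicas, $\mathbf U_{1,N+1}$ has law
$$\frac1N\operatorname{Law}(\mathbf U_{12})+\frac1N\sum_{\ell=2}^N\delta_{\mathbf U_{1\ell}} .$$

*Proof.* Each of the four quantities in part 2 is an average, over rows or over columns, of a bounded function $\varphi_p(\xi_v)$, with $p\le4$.

Enumerate the non-constant monomials in $\mathbf U_{12}$ as $K^p_{12}$, $p\ge5$. Each is an average of $\varphi_p(\boldsymbol\xi^1_b)\cdot\varphi_p(\boldsymbol\xi^2_b)$ over tuples $b$ with a fixed number of rows and of columns. Here $\varphi_p$ is bounded and takes values in a real Euclidean space.

Fix $p_0\geq4$, and put $M=\lfloor n^{0.9}\rfloor$, $\varepsilon=n^{-0.1}$ and $\upsilon=\varepsilon^2M$. For each $p\le p_0$, select $M$ tuples of the appropriate type, using no vertex twice overall. Summing over the selected tuples, define
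$$J_p=\varepsilon^2\sum_b\varphi_p(\boldsymbol\xi_b)\quad(p\le4),\qquad J_p=\varepsilon\sum_b\gamma_b\cdot\varphi_p(\boldsymbol\xi_b)\quad(p\ge5),$$
where the $\gamma_b$ are independent standard Gaussian vectors. Let $J=\sum_pt_pJ_p$ with $t_p\in[1,2]$. Part 1 holds because $\mathbb E\max|J|\le C\varepsilon M$ and because $\max|\gamma_b|\le\ln n$ with probability tending to one.

Without the perturbation, the averaged law of the replicas is invariant under row and column permutations. By Azuma's inequality for sampling without replacement, an average over the selected tuples differs from the full average by more than $\delta$ with probability at most $Ce^{-M/C_\delta}$. On the event $\max|\gamma_b|\le\ln n$, the perturbation multiplies probabilities by at most $e^{o(M)}$. So selected averages and full averages also agree asymptotically under $\mathbb E\langle\cdot\rangle$.

Let $\phi(t_p)$ be the logarithm of the perturbed partition sum, for $t_p\in[0,3]$. It is convex. Gaussian integration by parts gives $|\mathbb E\phi'|\le C\upsilon$. By (16) and Gaussian concentration in $\gamma$, we have $\mathbb E|\phi-\mathbb E\phi|\le C\sqrt n$.

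Integrating $\phi''$, and comparing $\phi'$ with difference quotients of step $\delta\in(0,1)$, gives
$$\int_1^2\mathbb E\bigl\langle|J_p-\mathbb E\langle J_p\rangle|\bigr\rangle\,dt_p\le C\bigl(\sqrt\upsilon+\delta\upsilon+\sqrt n/\delta\bigr).$$
Since $\upsilon\gg\sqrt n$, we can fix the $t_p$ so that all these integrands are $o(\upsilon)$. For $p\le4$, this proves part 2.

For $p\ge5$ and a bounded function $\psi$ of $N$ replicas, integration by parts gives
$$\frac{\mathbb E\langle\psi J_p(\boldsymbol\xi^1)\rangle}{t_p\upsilon}=\mathbb E\Bigl\langle\psi\Bigl(\sum_{\ell=1}^NK^p_{1\ell}-NK^p_{1,N+1}\Bigr)\Bigr\rangle+o(1).$$
Compare this with the case $\psi=1$, using the concentration of $J_p$. The terms $K^p_{11}$ cancel by part 2. What remains is the GG identity for the monomial $K^p$. Letting $p_0\to\infty$ sufficiently slowly proves part 3 and preserves parts 1 and 2. ∎

### C. Structure of the limit

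Pass to a limit law of the arrays. Their diagonal entries are constants, which we write as $Q+\eta^{-1}$ and $Q'+\eta^{-1}$.

We use the following results from [12, Ch. 2]. Let $T$ be a bounded real positive semi-definite array that is invariant under permutations of the replicas and satisfies the GG identities. Then:

- $T_{12}\ge0$, and $T$ is ultrametric: $T_{23}\ge\min(T_{12},T_{13})$ almost surely.
- If finitely supported laws converge to the law of $T_{12}$, then the off-diagonal overlap arrays of the corresponding Ruelle probability cascades converge in law to that of $T$.

The next two arguments are Panchenko's [13], [14]. We repeat them in the form needed here.

*The overlaps are real.* Suppose that $(\operatorname{Re}R_{12},|\operatorname{Im}R_{12}|)$ has a support point $(z_1,z_2)$ with $z_2>0$. Let $\pi_\delta>0$ be the probability of its $\delta$-neighborhood. Let $E_N$ be the event that all pairs among $N$ replicas fall in this neighborhood. The GG identities and a union bound give $\Pr(E_{N+1})\ge\pi_\delta\Pr(E_N)$. So $\Pr(E_N)>0$ for every $N$.

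For $N$ large, Ramsey's theorem gives $2j$ of these replicas for which $\operatorname{Im}R_{\ell\ell'}$ has the same sign whenever $\ell<\ell'$. Take the barycenters of the first $j$ and of the last $j$ Gram vectors. Their squared norms are $z_1+O(\delta+1/j)$, while their inner product is $z_1\pm\iota z_2+O(\delta)$. This contradicts the Cauchy–Schwarz inequality. The same argument applies to $R'$.

*The overlaps are synchronized.* The arrays $R$, $R'$ and $T=R+R'$ are all ultrametric. Suppose that $(R_{12},R'_{12})$ has support points $(z_1,z_1')$ and $(z_2,z_2')$ with $z_1<z_2$ and $z_1'>z_2'$.

By the GG identities, the pairs $12$ and $13$ are near these two points with positive probability. Ultrametricity of $R$ and $R'$ then puts the pair $23$ near $(z_1,z_2')$, which violates the ultrametricity of $T$.

So the support is totally ordered. Off the diagonal, we can therefore write $R=\Gamma(T)$ and $R'=\Gamma'(T)$ for two non-negative, non-decreasing Lipschitz functions $\Gamma$ and $\Gamma'$. Let $t_*$ be the largest point in the support of $T_{12}$, and put
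$$q=\Gamma(t_*),\qquad q'=\Gamma'(t_*),\qquad d=Q-q,\qquad d'=Q'-q' .$$

*We have $d,d'\ge0$.* Let $v$ be unperturbed, and let $\psi\ge0$ not depend on $\xi_v$. Then (18) and the Cauchy–Schwarz inequality give
$$|\langle\psi y_v\rangle|^2\le\langle\psi\rangle\,\bigl\langle\psi\,(|y_v|^2-\eta^{-1})\bigr\rangle .$$
Up to an error $O(1/n)$, this applies to $\psi=\varphi(\operatorname{Re}R_{13})$ with $\boldsymbol\xi^3$ fixed and $\varphi\ge0$ Lipschitz. Averaging over $v$ and $\boldsymbol\xi^3$ gives, in the limit,
$$\mathbb E[\varphi(R_{13})\varphi(R_{23})R_{12}]\le Q\,\mathbb E[\varphi(R_{13})\varphi(R_{23})].$$
Take $\varphi(z)=\max(z-q+\delta,0)$. The last expectation is positive, and ultrametricity gives $q-\delta\le Q$. Hence $d\ge0$, and likewise $d'\ge0$.

### D. Adding one row

Add a row $0$ with independent complex Gaussian entries $W_{0j}$ of variance $1/n$, keeping the same $J$. The new polynomial is
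$$H^+=z_0H+\sum_jW_{0j}\partial_jH .$$
Write $\langle\cdot\rangle^+$ for the new average, and $\|P\|^2=\mathbb E_{\boldsymbol\xi}[e^J|P|^2]$. Averaging over $\xi_0$ shows that $\|H^+\|^2\ge\eta\|H\|^2$. Define
$$B=h+\sum_jW_{0j}y_j,\qquad\hat w=\eta-\eta^{-1}+|B|^2 .$$

Let $\psi$ be a bounded function of a bounded number of old spins. We claim that, uniformly in $\psi$,
$$\langle\psi\varphi\rangle^+=\frac{\langle\psi\hat\varphi\rangle}{\max(\langle\hat w\rangle,\eta)}+o(1)\quad\text{in }L^2,\tag{19}$$
for each of the pairs
$$(\varphi,\hat\varphi)=(1,\hat w),\quad(y_0,\bar B),\quad(\bar y_0,B),\quad(|y_0|^2-\eta^{-1},1).$$

To prove this, note first that $\|\partial_jH\|\le C\|H\|$ for all $j$, with probability tending to one. This follows from part 1 of Lemma 15.

Let $U$ be the set of columns on which $J$ or $\psi$ depends. Removing the terms $j\in U$ from $H^+$ changes it by a vector whose squared norm has mean $O(|U|/n)\|H\|^2$ over the new row. So $\mathbb E_{\boldsymbol\xi}[e^J\psi\varphi|H^+|^2]/\|H\|^2$ changes by $o(1)$ in probability.

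After this removal, (18) applies to every term. The expression becomes exactly
$$\Bigl\langle\psi\,\mathbb E_{\xi_0}\Bigl[\varphi\Bigl(\bigl|z_0+\sum_{j\notin U}W_{0j}y_j\bigr|^2-\eta^{-1}\sum_{j\notin U}|W_{0j}|^2\Bigr)\Bigr]\Bigr\rangle .$$
Restore the missing terms, use $\sum_j|W_{0j}|^2\to1$, and average over $\xi_0$. The result is $\langle\psi\hat\varphi\rangle+o(1)$. Dividing by the case $\psi=\varphi=1$ proves (19) in probability. Both sides have bounded moments of every order, so it also holds in $L^2$.

The new row is exchangeable with every unperturbed old row. Hence, for a polynomial $\psi$ in $\operatorname{Re}(R_{12}+R_{12}')$,
$$\mathbb E\langle\psi R_{12}\rangle^+=\mathbb E\langle\psi\,y_0^1\overline{y_0^2}\rangle^++o(1).$$
Polynomials in overlaps are averages of products of functions of boundedly many spins. So (19) applies to both sides, one replica at a time.

By (19), the quantities $R_{11}$ and $V$ have the same limiting means in the new system as in the old one. Exchangeability then gives
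$$\mathbb E\langle|y_0|^2-\eta^{-1}\rangle^+\to Q,\qquad\mathbb E\langle\operatorname{Re}y_0\rangle^+-\mathbb E\langle V\rangle\to0 .$$

After substituting (19), each of these expectations depends continuously on the law of the overlap arrays. To see this, replace $\langle\hat w\rangle$ by its average over $N$ further replicas. The error is $O(N^{-1/2})$, uniformly in the measure. Given the replicas, the values of $B$ form a circular Gaussian vector with mean $h$ and covariance $R'$. What remains is the expectation of a bounded continuous function of finitely many overlaps.

We may therefore compute the limits with Ruelle cascades that approximate $T$ and whose largest overlap is $t_*$. In such a cascade, $B$ is the sum of two terms:

- a Gaussian field $B_\alpha$ on the leaves $\alpha$, with mean $h$ and covariance $\Gamma'(T)$;
- an independent Gaussian for each replica, of variance $Q'+\eta^{-1}-q'$.

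Averaging over the second term turns $\hat w$ into
$$w_\alpha=\Delta+|B_\alpha|^2,\qquad\Delta=\eta+d'\ge\eta .$$
Thus the maximum in (19) equals $\langle w\rangle$. Let $\langle\cdot\rangle_w$ be the cascade average reweighted by $w$, and put $u=\bar B/w$. Along the approximating cascades, we obtain
$$\begin{gathered}\lim\mathbb E\langle\psi(T_{12})\Gamma(T_{12})\rangle_w=\lim\mathbb E\langle\psi(T_{12})\,u^1\overline{u^2}\rangle_w,\\Q=\lim\mathbb E\langle1/w\rangle_w,\qquad\lim_n\mathbb E\langle V\rangle=\lim\mathbb E\langle\operatorname{Re}u\rangle_w .\end{gathered}\tag{$*$}$$
By uniform approximation, $\psi$ may be any continuous function.

### E. The contraction inequality

**Lemma 16.** Consider a Ruelle cascade with a circular Gaussian field of mean $h$ and covariance levels $q_0\le\dots\le q_p$. Let $\Delta>0$, $\hat q=\mathbb E\langle|u|^2\rangle_w$ and $\kappa=\mathbb E\langle w^{-2}\rangle_w$. Under $\mathbb E\langle\cdot\rangle_w$,
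$$0\le\hat q-\mathbb E\bigl[u^1\overline{u^2}\bigm|\text{the replicas branch at level }l\bigr]\le\kappa\,(q_p-q_l).$$

*Proof.* We use the standard description of reweighted cascades; see [12, Chs. 2 and 4] and [16, Secs. 14.2–14.3]. Let $\zeta(t)$ be the cascade parameter on $[q_{l-1},q_l)$, with $\zeta=0$ on $[0,q_0)$. Let $\Phi$ solve
$$\partial_t\Phi+\partial\bar\partial\Phi+\zeta|\partial\Phi|^2=0,\qquad\Phi(q_p,z)=\ln(\Delta+|z|^2).$$
Let $dY_t=\zeta\,\bar\partial\Phi(t,Y_t)\,dt+d\mathsf b_t$ with $Y_0=h$, where $\mathsf b$ is a complex Brownian motion with $\mathbb E|\mathsf b_t|^2=t$. The description has three parts.

1. Reweighting does not change the law of the branching level.
2. Given level $l$, the two fields are distributed as the values at time $q_p$ of two copies of $Y$. These copies agree until time $q_l$ and are conditionally independent afterwards.
3. We have $\Phi(t,z)=\mathbb E\ln\sum_\alpha v_\alpha(\Delta+|z+\tilde B_\alpha|^2)$, where $(v_\alpha)$ is the normalized cascade of the remaining levels and $\tilde B$ is its centered field.

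The sum in part 3 has the form $\tilde w=\tilde\Delta+|z+\tilde z|^2$, with $\tilde\Delta>0$ and $\tilde z$ independent of $z$. For such a function,
$$|\partial^2\ln\tilde w|+|\partial\bar\partial\ln\tilde w|=\frac{|z+\tilde z|^2+\tilde\Delta}{\tilde w^2}=\frac1{\tilde w}.$$
Taking expectations gives the Hessian inequality
$$|\partial^2\Phi|+|\partial\bar\partial\Phi|\le\partial_\Delta\Phi .$$

Differentiating the equation for $\Phi$ shows that $\partial\Phi(t,Y_t)$ and $\partial_\Delta\Phi(t,Y_t)$ are bounded martingales. Their terminal values are $u$ and $1/w$. In particular, $\mathbb E(\partial_\Delta\Phi(t,Y_t))^2\le\kappa$.

By part 2 and Itô's isometry, the difference in the lemma equals
$$\int_{q_l}^{q_p}\mathbb E\bigl[(|\partial^2\Phi|^2+|\partial\bar\partial\Phi|^2)(t,Y_t)\bigr]\,dt .$$
The integrand lies in $[0,\kappa]$. ∎

### F. Completion of the proof

Let $\hat q$ and $\kappa$ now denote subsequential limits along the approximating cascades. By $(*)$, Lemma 16 and the invariance of the branching level,
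$$0\le\hat q-\Gamma(t)\le\kappa\,(q'-\Gamma'(t))$$
for all $t$ in the support of $T_{12}$. Taking $t=t_*$ gives $\hat q=q$.

Since $1/w=|u|^2+\Delta/w^2$, the relation for $Q$ in $(*)$ gives $\kappa=d/(\eta+d')$. Adding a column instead of a row gives the symmetric statements. Hence, almost surely,
$$0\le q-R_{12}\le\frac{d}{\eta+d'}\,(q'-R'_{12})\le\frac{dd'}{(\eta+d)(\eta+d')}\,(q-R_{12}).$$
The last coefficient is smaller than one. Therefore $R_{12}=q$, and likewise $R'_{12}=q'$, almost surely.

The cascade can now be taken to have a single leaf, so $B=h+\sqrt{q'}g$. The identities $q=\hat q$ and $d=\Delta\kappa$ are then (6). Also, $\mathbb E\langle V\rangle\to x$ and $\mathbb E\langle V'\rangle\to x'$.

It remains to identify the derivative. Let $\tilde F_n(\tilde h)$ be $1/n$ times the expected logarithm of the perturbed partition sum, with weight $h$ on the perturbed vertices and $\tilde h$ on all others.

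Without the perturbation, the derivative of $\ln\mathcal Z$ in one vertex weight is at most $2/\sqrt\eta$ in absolute value. Together with part 1 of Lemma 15, this gives $\tilde F_n\to F_\eta$.

On the unperturbed vertices, we may replace the $\xi_v$ by complex Gaussians without changing the partition sum. Writing out their densities shows that $\tilde F_n(\tilde h)+2\tilde h^2/\eta$ is convex. So the derivatives converge wherever $F_\eta$ is differentiable. Finally, (18) gives
$$\tilde F_n'(h)=2\,\mathbb E\langle V+V'\rangle+o(1)\to2(x+x').\qquad∎$$

## Appendix D. Proof of Theorem 11

Write $H(h)=\sum_{j=0}^nc_jh^{2j}$. Here $c_n=1$, and $c_j$ is homogeneous of degree $n-j$ in $\mathbf W$. The law of $|H(h)|$ therefore depends only on $|h|$.

By Jensen's formula, $F_n(h,0)$ is convex in $\ln h$ and is at least $4\ln h$. Moreover,
$$\mathbb E|H(h)|^2=\sum_j\binom nj^2j!\,n^{-j}h^{4(n-j)}\le h^{4n}e^{n/h^4}.$$
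Hence $0\le F_n(h,0)-4\ln h\le h^{-4}$.

For $\eta>0$, the functions $F_n(\cdot,\eta)$ are $4/\sqrt\eta$-Lipschitz, and they are locally bounded by (17). From any subsequence, extract a further one along which $F_n(\cdot,\eta)\to F_\eta$ for $\eta=0$ and for $\eta=1,\frac12,\frac13,\dots$. By (17), $F_\eta\to F_0$ as $\eta\to0$.

By Lemma 13 and Proposition 4, the system (6) has exactly one solution at $\eta=0$. By Lemma 12, all solutions converge to it as $\eta\to0$, and $x,x'$ are locally bounded. Proposition 10 and dominated convergence give
$$F_0(h_2)-F_0(h_1)=\int_{h_1}^{h_2}\frac{4m}{h}\,dh .$$

At the solution in Lemma 13, equation (10) shows that
$$F(h)=2\,\mathbb E\ln\bigl(d+|h+\sqrt q\,g|^2\bigr)-d^2-2dq .$$
By (6), the right-hand side is stationary in $q$ and $d$. Therefore $F'(h)=4x=4m/h$, and $F_0-F$ is constant.

As $h\to\infty$, we have $2q^2=2kr^2<m<1$, and $d\to0$ by (12). Thus $F(h)-4\ln h\to0$, and the constant is zero. We also record that $1-m=d^2+2dq\to0$. ∎

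## Appendix E. Proofs of Theorem 7 and Corollary 9

By (16), it suffices to prove convergence of the mean. We may assume $\sigma=1$, $\mu\ge0$ and $\lambda_n\to\lambda\in[0,\infty]$.

### A. Gaussian entries with fixed $0<\lambda<\infty$

With $c_j$ as in Appendix D,
$$\operatorname{perm}(\mathbf W+\lambda\mathbf 1_n/n)=\sum_jj!\,(\lambda/n)^jc_j .$$

For any polynomial $P(z)=\sum_{j\le n}p_jz^j$, the discrete Parseval identity gives
$$\frac{|P(z)|}{n+1}\le\max_j|p_jz^j|\le\max_{0\le l\le n}\bigl|P\bigl(ze^{2\pi\iota l/(n+1)}\bigr)\bigr| .$$
Apply this to $H$ as a polynomial in $h^2$, and to the permanent as a polynomial in $\lambda$. In both cases, the law of $|P(z)|$ depends only on $|z|$. By (16) and a union bound, $\ln\max_j|p_jz^j|$ is within $o(n)$ of $\mathbb E\ln|P(z)|$, with probability tending to one.

By Theorem 11, it follows that
$$\hat F_n(h)\triangleq\max_j\tfrac1n\ln|c_jh^{2j}|^2\to F(h)\quad\text{in probability}.$$
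Stirling's formula gives, uniformly in $t=j/n$,
$$\tfrac2n\ln\bigl(j!(\lambda/n)^j\bigr)=\sup_{0<h\le\sqrt\lambda}\bigl(4t\ln h-2h^2/\lambda\bigr)+o(1).$$
Exchange the maximum over $j$ with this supremum. Each $\hat F_n$ is non-decreasing, and $F$ is continuous with $F(0+)=-1$. Hence
$$\tfrac1n\mathbb E\ln|\operatorname{perm}(\mathbf W+\lambda\mathbf 1_n/n)|^2\to\sup_{0<h\le\sqrt\lambda}\bigl(F(h)-2h^2/\lambda\bigr).$$

The derivative of the last expression in $h$ is $4h(m/h^2-1/\lambda)$. By Proposition 4, there are two cases. For $\lambda\le1$, the supremum is $F(0+)$. For $\lambda>1$, it is attained where $h^2=\lambda m$. In both cases it equals $f(\lambda)-1$. Since $n!/n^n=e^{-n+o(n)}$, this proves the Gaussian case.

Differentiating the supremum gives $f'(\lambda)=2m_\lambda/\lambda$. The expansions at $\lambda=1$ follow from (15) and $a\sim2r^2$.

### B. General entries with $\lambda<\infty$

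Apply (5) to $\mathbf W=\boldsymbol\Theta$ with $h=0$. This gives $\mathcal Z(0,\eta)=\sum_j\eta^{2j}b_j(\boldsymbol\Theta)$. Since $(n\eta)^j/j!\le e^{n\eta}$,
$$|\operatorname{perm}\boldsymbol\Theta|^2\le\mathcal Z(0,\eta)\le e^{n\eta}Z(\boldsymbol\Theta,\eta/n).$$
By (17), the expected logarithms of the first two quantities differ by at most $n(\eta+C\eta^{1/4})$.

We now use Lindeberg's replacement method. We have $\partial H/\partial\Theta_{ij}=\partial_i\partial_jH$. In the norm defined by (5), $\|\partial_i\partial_jH\|\le\|H\|/\eta$. So the first three derivatives of $\ln\mathcal Z(0,\eta)$ in one entry are bounded by a constant $C_\eta$.

Replace the entries one at a time by those of the Gaussian ensemble with a parameter $\tilde\lambda>0$. For each entry of $\boldsymbol\Theta$, the means differ by $|\lambda_n-\tilde\lambda|/n$. The second moments differ by $o(1/n)$, and the third absolute moments are $O(n^{-3/2})$. Thus $\frac1n\mathbb E\ln\mathcal Z(0,\eta)$ changes by at most $C_\eta|\lambda-\tilde\lambda|+o(1)$ in total.

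Letting $n\to\infty$, then $\tilde\lambda\to\lambda$, and then $\eta\to0$ proves this case.

### C. General entries with $\lambda=\infty$

Let $\boldsymbol\Omega=(\omega_{ij})$ and
$$p(\phi)=\frac1n\mathbb E\ln\left|\frac{\operatorname{perm}(\mu\mathbf 1_n+e^{\iota\phi}\boldsymbol\Omega)}{n!\,\mu^n}\right|^2 .$$
Distinct matchings give orthogonal monomials in $\boldsymbol\Omega$. Therefore
$$\mathbb E|\operatorname{perm}(\mu\mathbf 1_n+e^{\iota\phi}\boldsymbol\Omega)|^2=(n!\,\mu^n)^2\sum_{j=0}^n\frac{(n/\lambda_n^2)^j}{j!},\tag{20}$$
and so $p\le\lambda_n^{-2}$. By Jensen's formula, the average of $p$ over $\phi$ is non-negative. Hence, for each $\delta\in(0,1)$, there is $|\phi|\le\delta$ with $p(\phi)\ge-\pi/(\delta\lambda_n^2)$.

Expand $\operatorname{perm}(\boldsymbol\theta+(e^{\iota\phi}-1)\boldsymbol\Omega)$ in complementary submatrices. The Cauchy–Schwarz inequality and (1) bound its squared modulus by
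$$Z(\boldsymbol\theta,\delta)\sum_j\frac{\delta^j}{j!}\,b_{n-j}(\boldsymbol\Omega).$$
The sum has mean $\sum_j\binom nj^2\delta^j\le(1+\sqrt\delta)^{2n}$. By (17), it follows that $p(\phi)\le p(0)+C\delta^{1/4}$. Letting $n\to\infty$ and then $\delta\to0$ gives $p(0)\to0$.

For Gaussian entries, $p$ is constant. The bounds on $p$ and part A therefore show that
$$0\le f(\lambda)-(\ln\lambda^2-1)\le\lambda^{-2}$$
for every finite $\lambda>0$. Together with Stirling's formula, this completes the proof of Theorem 7. ∎

### D. Proof of Corollary 9

Theorem 7 applies to every bounded sequence of complex values of $z$. So its convergence is uniform on compact sets. Hence $\frac1n\ln(|P_n(z)|^2/n!)\to f(|z|)$ in $L^1_{\mathrm{loc}}(\mathbb C)$, in probability.

Applying $\nabla^2/(4\pi)$ gives vague convergence of the empirical distributions of the zeros. The limit gives mass $\lambda f'(\lambda)/2=m_\lambda$ to the disk of radius $\lambda$. By Appendix D, $m_\lambda\to1$ as $\lambda\to\infty$, so the convergence is weak. The support is unbounded because $m_\lambda<1$ for all $\lambda$. ∎

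## Appendix F. Proof of Theorem 6

### A. Reduction to approximate message passing

We follow the usual reduction for dense graphs [19]. In both ensembles,
$$|\theta_{ij}-G_{ij}|\le C(1+|G_{ij}|)/\sqrt n .$$
A matrix with i.i.d. centered entries $x_{ij}$ has expected operator norm at most $C\sqrt n\,(\mathbb E|x_{11}|^4)^{1/4}$ [22]. So the following matrices tend to zero in operator norm, in probability:
$$\boldsymbol\Theta-\mathbf G/\sqrt n-\lambda\mathbf 1_n/n,\qquad(|\Theta_{ij}|^2)_{ij}-\mathbf 1_n/n,\qquad(\Theta_{ij}^2)_{ij}.\tag{21}$$

Standard tail bounds give three more facts, with probability tending to one:

- $\max|\Theta_{ij}|\le(\ln n)/\sqrt n$.
- Each row and each column has squared norm at most $2$.
- Any $n/2$ entries of one row or column have squared norm bounded away from zero.

Write $\approx$ for equality up to a vector of Euclidean norm $o(\sqrt n)$, in probability. Put $\Delta_0=1$ and $\Delta_{t+1}=k_t/\Delta_t$. We prove three statements by induction on $t$:

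- All $\Delta^t_v$ and $\Delta^t_{v\to v'}$ are bounded away from zero, with probability tending to one.
- $(\Delta_v^t)_v\approx\Delta_t$.
- The empirical law of $(A^t_v)_v$ converges, with its second moment, to the law of $\sqrt{\Delta_t}(\sqrt{a_t}+\sqrt{r_t}g)$.

They hold at $t=0$. Suppose that they hold up to time $t$. Then $u$, $d$ and their derivatives are bounded at those times. By (2) and (21), $(\Delta_v^{t+1})_v\approx k_t/\Delta_t$. At least three quarters of the $d^t_{v'}$ are bounded away from zero, which gives the uniform lower bound at time $t+1$.

Since $\bar\partial u=d$, Taylor's formula gives
$$u^t_{v'\to v}=u^t_{v'}-(\partial u)^t_{v'}\,\Theta_{vv'}u_v^{t-1}-d^t_{v'}\,\overline{\Theta_{vv'}u_v^{t-1}}+O(|\Theta_{vv'}|^2),\tag{22}$$
where $u^{-1}=0$. Substituting this in (2) and using (21), we obtain
$$\mathbf A^{t+1}\approx\sqrt{a_{t+1}\Delta_{t+1}}+\frac{\mathbf G_t\mathbf u^t}{\sqrt n}-\Delta_{t+1}\overline{\mathbf u^{t-1}} .\tag{23}$$
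Here $\mathbf G_t=\mathbf G$ for even $t$ and $\mathbf G_t=\mathbf G^{\mathsf T}$ for odd $t$.

The nonlinearities are Lipschitz, and $\|\mathbf G\|/\sqrt n$ is bounded with high probability. So the iterates agree, in the sense of $\approx$, with those of the exact recursion (23) using the functions $u(\cdot,\Delta_t)$.

We use the state evolution theorem [20, Thm. 1] in its matrix-valued form, which builds on [18], [19]. It concerns iterations with a real Gaussian matrix, uniformly Lipschitz nonlinearities and the Onsager correction. Pseudo-Lipschitz statistics of finitely many iterates converge to those of centered Gaussian vectors independent of the initial condition. The covariances are the limiting normalized inner products of the inputs.

Apply this theorem to the real $n\times2n$ matrix $[\operatorname{Re}\mathbf G,\ \operatorname{Im}\mathbf G]/\sqrt n$, treating a complex vector as two real columns. The input on the column side is $(\mathbf u;\iota\mathbf u)$. An output $(\mathbf p_1;\mathbf p_2)$ on that side is read as $\mathbf p_1+\iota\mathbf p_2$. In the Onsager correction, the terms with $\partial u$ cancel, and those with $\bar\partial u$ give the last term of (23).

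Hence the fields are asymptotically circular Gaussian. For $t$ and $t'$ of equal parity, the covariance of $A^{t+1}$ and $A^{t'+1}$ is $\mathbb E[u^t\overline{u^{t'}}]$. In particular, the variance of $A^{t+1}$ is $\Delta_{t+1}r_{t+1}$. This closes the induction.

### B. The Bethe value

The numerator of (3) has rate $L_{t+1}+L_{t+2}+\ln k_{t+1}$.

Expand the logarithm of each factor in the denominator to second order. The remainder is $O(\sum|\Theta_{ij}|^3)=o(n)$, and the terms containing $\Theta_{ij}^2$ are negligible by (21). By (21) and (10), the terms containing $|\Theta_{ij}|^2$ contribute the rate
$$\mathbb E\tfrac1{w^t}\,\mathbb E\tfrac1{w^{t+1}}-\mathbb E|u^t|^2\,\mathbb E|u^{t+1}|^2=k_{t+1}(1+r_{t+1}+r_{t+2})=1-m_{t+1}.$$
For the first-order term, apply (22) at time $t+1$:
$$\frac1n\sum_{v,v'}\Theta_{vv'}u^t_{v'\to v}u^{t+1}_{v\to v'}\to\mathbb E[A^{t+1}u^{t+1}]-\mathbb Ed^{t+1}\,\mathbb E|u^t|^2=m_{t+1}.$$
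The denominator therefore has rate $1+m_{t+1}$. This proves part 1.

### C. The threshold

The function $sb(s)$ in (7) is increasing, and $X$ is decreasing in $s$. Hence, for $a>0$,
$$0<\mathbb E[\bar AX]\le\sqrt a\,\mathbb EX\le\sqrt{ak}.$$

Let $\lambda\le1$. Then $a_t$ is non-increasing. Also $r_{t+1}\le k_t^{-1/2}\le C\sqrt{1+r_t}$, so $r_t$ is bounded.

Suppose that $a_t\to a_\infty>0$. Then $(\mathbb EX)^2/k\to1$ along the sequence, which forces $r_t\to0$. But then $r_{t+1}\to\rho(a_\infty,0)=a_\infty$, a contradiction. Thus $a_t\to0$.

Now $\bar r=\limsup r_t$ satisfies $\bar r\le\max_{r\le\bar r}\rho(0,r)$. Since $\rho(0,r)<r$ for $r>0$, this gives $\bar r=0$.

Let $\lambda>1$. Any limit of (4) is a fixed point. The only fixed point with $a=0$ is the origin. It cannot be the limit, because $a_t>0$ and we would have $a_{t+1}/a_t\to\lambda^2>1$. The fixed points with $a>0$ are exactly the solutions of the equations in Definition 5. This proves part 2.

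### D. Convergence of the messages

We use the covariance argument of [18]. At the fixed point, $\Delta_{t+2}=\Delta_t$. Let $\varrho_t$ be the limiting correlation between $A^t$ and $A^{t+2}$. Then $\varrho_0=0$ and $\varrho_{t+1}=\Psi(\varrho_t)$, where
$$\Psi(\varrho)=\frac{\mathbb E[u(A)\overline{u(\tilde A)}]}{rk},\qquad u(A)=\frac{\bar A}{1+|A|^2}.$$
Here $A$ and $\tilde A$ are jointly circular Gaussian copies of $\sqrt a+\sqrt r\,g$ with correlation $\varrho$.

By the Hermite expansion, $\Psi$ is a power series with non-negative coefficients. It satisfies $\Psi(1)=1$ and
$$\Psi'(1)=\frac{\mathbb E[|\partial u|^2+|\bar\partial u|^2]}{k}=\frac{\mathbb E[(1+s^2)X^4]}{\mathbb E[(1+s)^2X^4]}<1 .$$
Therefore $1-\varrho_t\le\Psi'(1)^t$, which proves part 3. ∎
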